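# Global Convergence of the Fixed Point Iteration for Network Flow Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the iteration that replaces each delay function by its tangent at the current flow and moves to an equilibrium of the linearized network, without step size control. Krylatov proved its local convergence on parallel routes. We show that, in an acyclic network with one origin-destination pair, it converges from every initial flow for all smooth increasing convex delays if and only if the network is series-parallel. The same holds for concave delays with positive derivatives. Under the usual regularity conditions the convergence is ultimately quadratic. For $n$ parallel routes and nonconstant polynomial delays of degree at most $p\ge2$ with nonnegative coefficients, relative accuracy $\varepsilon$ in the flows is reached in $O(np\log p+p\log(1/\varepsilon))$ steps, whatever the coefficients. For fixed $p$ this order is exact.

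Keywords: *user equilibrium, system optimum, fixed point, Newton method, series-parallel network, global convergence*

## INTRODUCTION

Wardrop's principles [17] describe two ways of distributing traffic over a network. At a *user equilibrium* only the fastest routes carry flow, and at a *system optimum* the total travel time is least. The first problem is equivalent to minimizing a separable convex function [1]. The second reduces to the first when the marginal delays increase.

For a network of parallel routes, Krylatov [6] represented the equilibrium as the fixed point of an explicit mapping. He proved that its iterates converge geometrically, and for smoother delays quadratically, if they start close enough to the equilibrium. The neighborhood is not specified, and the proofs assume that the used routes have already been identified. The fixed point approach was carried over to separable convex problems with linear constraints in [7].

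One step of this process solves the assignment problem for the tangents of the delays. It is thus the Newton method for variational inequalities, whose local quadratic convergence goes back to Josephy [5] and to Pang and Chan [13]; see [9] for a recent use of these steps in traffic assignment. Global convergence is normally obtained by changing the method, for example by the line search of Marcotte and Dussault [10]. There are also polynomial algorithms of a different kind for separable convex problems [4], and many special methods for parallel routes [14]. Our subject is the unchanged iteration. The classical global theorem for full Newton steps [12, Sec. 13.3] assumes a convex mapping with a nonnegative inverse Jacobian and yields componentwise monotone iterates. Such monotonicity is impossible here, since all iterates carry the same total flow.

We replace the local theorems of [6] by global ones and find the exact class of acyclic networks for which this can be done. On a series-parallel network the iteration converges from every initial flow if all delays are convex or all are concave (Theorem 1). This includes the BPR functions $a+bu^4$, for which the formula of [6] is undefined at zero flow. On every other acyclic network, some smooth convex delays, and some smooth concave ones, produce an attracting cycle (Theorem 2). On parallel routes, convex and concave delays with positive derivatives may be mixed (Theorem 3). For parallel routes with polynomial delays having nonnegative coefficients, we bound the number of steps independently of the coefficients and the initial flow, and the bound is sharp in order for each fixed degree (Theorem 4). The local theorems of [6] need no assumption on the shape of the delays, but a global theorem does, as the remark in Section 1 shows.

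Three of our tools are known: the comparison of a convex function with its tangent, as in [12]; the invariance principle of LaSalle [8]; and a comparison lemma for series-parallel flows, used by Milchtaich [11] in his study of Braess's paradox. To our knowledge, the four theorems are new, apart from the local rate in Theorem 1.

Section 1 proves global convergence, and Section 2 proves the converse. Section 3 is devoted to parallel routes. Section 4 transfers the results to the system optimum and to a nonlinear program.

## 1. A USER EQUILIBRIUM IN A SERIES-PARALLEL NETWORK

A *network* is a finite acyclic directed multigraph $G$ with an origin and a destination, in which each link lies on a *route*, that is, a path from the origin to the destination. Let $X$ be the polytope of nonnegative link flows of value $F>0$. Throughout, the delays satisfy

$$t_e\in C^1[0,F],\qquad t_e'(u)>0\quad\text{for } 0<u\le F. \tag{1}$$

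We allow $t_e'(0)=0$. For link functions $c_e$ and a route $P$, write $c_P(x)=\sum_{e\in P}c_e(x_e)$. A route is *used* by $x$ if $x_e>0$ on all its links.

A flow $y\in X$ is an *equilibrium* for continuous nondecreasing functions $c_e$ if every route used by $y$ minimizes $c_P(y)$. We call this minimum the *level* of the equilibrium. Equivalently,

$$\sum_e c_e(y_e)(w_e-y_e)\ge0\quad\text{for all } w\in X, \tag{2}$$

that is, $y$ minimizes $\sum_e\int_0^{y_e}c_e(u)\,du$ over $X$. Hence an equilibrium exists, and it is unique if the $c_e$ increase strictly. Denote the equilibrium for the delays $t_e$ by $f^*$ and its level by $\omega^*$.

For $x\in X$, let $\Phi(x)$ be the set of equilibria for the tangents

$$\ell_e^x(u)=t_e(x_e)+t_e'(x_e)(u-x_e).$$

By (2), $x\in\Phi(x)$ if and only if $x=f^*$, and the graph of $\Phi$ is closed. A *trajectory* is any sequence

$$f^0\in X,\qquad f^{k+1}\in\Phi(f^k),\quad k\ge0. \tag{3}$$

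The level of step $k$ is $\omega_k=\min_P\ell^{f^k}_P(f^{k+1})$. For parallel routes with positive derivatives, (3) reads

$$f_i^{k+1}=\Big(f_i^k+\frac{\omega_k-t_i(f_i^k)}{t_i'(f_i^k)}\Big)_+,\qquad \sum_i f_i^{k+1}=F, \tag{4}$$

where $u_+=\max\{u,0\}$. This is the process of [6].

A network is *series-parallel* if it is a single link, or two series-parallel networks joined in series or in parallel. In such a network, one step of (3) can be computed in strongly polynomial time [15].

**Theorem 1.** *Let $G$ be series-parallel, and let the delays satisfy* (1) *and be all convex or all concave. Then every trajectory converges to $f^*$. The levels $\omega_k$ tend to $\omega^*$; they are nondecreasing in the convex case and nonincreasing in the concave case.*

*Suppose, in addition, that $t_e'(f_e^*)>0$ for every link on a shortest route at $f^*$. Then the convergence is superlinear, and it is quadratic if all $t_e'$ are Lipschitz continuous.*

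We need three lemmas. The first two are known in substance (see [11] and [5, 13], respectively), and we prove them in the required form.

**Lemma 1.** *Let $x$ and $y$ be flows in a series-parallel network, with values $|x|\le|y|$ and $|y|>0$. Then some route $P$ used by $y$ satisfies $x_e\le y_e$ for all $e\in P$. The route can be chosen so that at least one of these inequalities is strict if $x\ne y$, and all are strict if $|x|<|y|$.*

**Proof.** We use induction, the case of one link being clear. For a series connection, concatenate the routes found in the two parts. For a parallel connection, take a part in which $y$ has larger value than $x$, if there is one. Otherwise the values agree in both parts. Then take a part in which $x\ne y$ or, if $x=y$, any part with positive flow. □

**Lemma 2.** *Let $G$ be any network.*

(a) *If all $t_e'$ are positive on $[0,F]$, then $\Phi$ is single-valued and continuous, and a trajectory having $f^*$ as a limit point converges to $f^*$.*

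(b) *The second part of Theorem 1 holds for every trajectory that converges to $f^*$.*

**Proof.** Let $y\in\Phi(x)$. Add (2) for $y$, tested at $f^*$, to (2) for $f^*$, tested at $y$. This gives

$$\sum_e t_e'(x_e)(y_e-f_e^*)^2\le\sum_e R_e\,(y_e-f_e^*),\qquad R_e=t_e(f_e^*)-\ell_e^x(f_e^*). \tag{5}$$

Here $\|R\|=o(\|x-f^*\|)$ as $x\to f^*$, and $\|R\|=O(\|x-f^*\|^2)$ if the derivatives are Lipschitz continuous.

In (a) the tangents increase strictly, so $\Phi$ is single-valued. It is continuous because its graph is closed and $X$ is compact. By (5), $\|\Phi(x)-f^*\|\le\|x-f^*\|/2$ near $f^*$, which proves (a).

In (b) we have $\ell_P^{f^k}(f^{k+1})\to t_P(f^*)$ for every route $P$. Hence a link lying on no shortest route at $f^*$ has $f_e^k=f_e^*=0$ for large $k$. On all other links, $t_e'(f_e^k)\ge\alpha>0$ for large $k$. Thus (5) gives $\|f^{k+1}-f^*\|_2\le\|R\|_2/\alpha$. □

Put $\mu(x)=\min_P t_P(x)$. Let $G$ be series-parallel with convex delays, and let $P$ be the route given by Lemma 1 for the pair $f^k,f^{k+1}$. Then $\omega_k=\ell_P^{f^k}(f^{k+1})\ge t_P(f^k)$. Since a convex function lies above its tangents, we obtain

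$$\mu(f^k)\le\omega_k\le\mu(f^{k+1}). \tag{6}$$

Lemma 1 for the pair $x,f^*$ also yields

$$\mu(x)<\omega^*=\mu(f^*)\quad\text{for } x\in X,\ x\ne f^*. \tag{7}$$

**Lemma 3.** *Let $G$ be series-parallel with convex delays. A trajectory along which $\mu$ is constant is eventually constant.*

**Proof.** Let $\mu(f^k)=\bar\mu$ for all $k$, so that $\omega_k=\bar\mu$ by (6). We use induction on the number of links, for all values of the total flow at once. The case of one link is trivial.

For a series connection, the restrictions to the two parts are trajectories. Their functions $\mu$ are nondecreasing by (6) and have a constant sum. So both are constant, and the induction hypothesis applies.

Consider a parallel connection, and suppose that the flow through one part increases at step $k$. Lemma 1 gives a route $P$ in that part with $f_e^{k+1}>f_e^k$ on all its links. Then

$$\bar\mu=t_P(f^k)+\sum_{e\in P}t_e'(f_e^k)(f_e^{k+1}-f_e^k),\qquad t_P(f^k)\ge\bar\mu.$$

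By (1), it follows that

$$f_e^k=0,\quad t_e'(0)=0\quad\text{for all } e\in P,\qquad t_P(0)=\bar\mu. \tag{8}$$

We claim that no $f^j$ with $j>k$ vanishes on all of $P$. This is true for $j=k+1$. Suppose that $f_e^j>0$ for some $e\in P$. Since $t_e'(0)=0<t_e'(f_e^j)$, the convex function $t_e$ is not affine on $[0,f_e^j]$, and so $\ell_e^{f^j}(0)<t_e(0)$. On the other links the weak inequality holds. Therefore $\ell_P^{f^j}(0)<\bar\mu=\omega_j$, and $f^{j+1}$ cannot vanish on all of $P$.

Thus each of the finitely many routes is chosen as $P$ at most once. From some step on, neither part gains flow, so both carry constant amounts. In a part with positive flow, the remaining iterates form a trajectory with levels $\bar\mu$. The function $\mu$ of that part is at most $\bar\mu$ by (6), and at least $\mu(f^k)=\bar\mu$. The induction hypothesis applies again. □

**Proof of Theorem 1.** (I) Let the delays be convex. By (6), $\mu(f^k)$ and $\omega_k$ are nondecreasing and have a common limit $\bar\mu$. By a diagonal argument, choose $k_j\to\infty$ so that $x^r=\lim_j f^{k_j+r}$ exists for every $r\ge0$. The graph of $\Phi$ is closed, so $(x^r)$ is a trajectory, and $\mu(x^r)=\bar\mu$ for all $r$. By Lemma 3 it reaches a fixed point, which must be $f^*$. Hence $\bar\mu=\omega^*$. By (7), $f^*$ is the only limit point of $(f^k)$.

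(II) Let the delays be concave. Then $t_e'\ge t_e'(F)>0$. By Lemma 2(a), $\Phi$ is continuous, and so is the level $\omega(x)$ of the step from $x$. Put $y=\Phi(x)$ and $w=\Phi(y)$, and let $P$ be the route given by Lemma 1 for the pair $w,y$. The tangents now lie above the delays, so

$$\omega(y)\le\ell_P^y(w)\le t_P(y)\le\ell_P^x(y)=\omega(x).$$

The second inequality is strict unless $w=y$. Thus $\omega_k$ is nonincreasing. A limit point $x$ of the trajectory satisfies $\omega(\Phi(x))=\omega(x)$, whence $\Phi(x)=f^*$. Since $\Phi(x)$ is also a limit point, Lemma 2(a) gives $f^k\to f^*$, and therefore $\omega_k\to\omega^*$.

In both cases the rates follow from Lemma 2(b). This proves Theorem 1. □

**Remark.** Condition (1) alone does not give global convergence. Take two parallel routes with $F=2$ and $t_1(u)=t_2(u)=2u+3u^2-u^3$. The derivatives are at least 2 on $[0,2]$, but (4) alternates between $(2,0)$ and $(0,2)$.

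## 2. A USER EQUILIBRIUM IN A NETWORK WITH A WHEATSTONE BRIDGE

The *Wheatstone network* has origin $O$, destination $D$, two further nodes $A$ and $B$, and the links

$$1=OA,\qquad 2=OB,\qquad 3=AD,\qquad 4=BD,\qquad 5=AB.$$

We use the following classical fact [3, 16] (see also [2, Sec. 4.1]): an acyclic network that is not series-parallel contains a subdivision of this directed graph.

**Theorem 2.** *Let $G$ be a network that is not series-parallel. There are a total flow $F$ and nonnegative convex $C^\infty$ delays with positive derivatives for which $\Phi$ has a cycle of length four. Every trajectory starting in some nonempty relatively open subset of $X$ enters this cycle after one step. The same holds with concave delays.*

**Proof.** (I) In the Wheatstone network take $F=13$, and define on $\mathbb R$

$$\begin{aligned}
t_1(u)&=\max\{u,\ 3u-9,\ 24u-115,\ 25u-124\},\\
t_2(u)&=\max\{u+45,\ 2u+40,\ 3u+33,\ 54u-425\},\\
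t_3(u)&=u+11,\\
t_4(u)&=\max\{u,\ 7u-49,\ 8u-59,\ 102u-1186\},\\
t_5(u)&=\max\{u+2,\ 76u-74,\ 77u-77,\ 463u-2778\}.
\end{aligned}$$

The table lists four feasible flows, and we put $f^4=f^0$. At each of them, every maximum is attained by exactly one term. The third column gives the position of that term in $t_1,t_2,t_4,t_5$.

| $k$ | $f^k$ | active terms | $\big(\ell_e^{f^k}(f_e^{k+1})\big)_{e=1}^5$ | $\omega_k$ |
|---|---|---|---|---|
| 0 | (12, 1, 5, 8, 7) | 4, 1, 1, 4 | (51, 51, 12, 12, 0) | 63 |
| 1 | (7, 6, 1, 12, 6) | 3, 2, 4, 3 | (−19, 58, 13, −64, 77) | −6 |
| 2 | (4, 9, 2, 11, 2) | 1, 4, 3, 2 | (5, 7, 15, 13, 2) | 20 |
| 3 | (5, 8, 4, 9, 1) | 2, 3, 2, 1 | (27, 36, 16, 7, 9) | 43 |

In each row, the entries of the fourth column sum to $\omega_k$ along each of the three routes $\{1,3\}$, $\{2,4\}$ and $\{1,5,4\}$. All slopes are positive, so $f^{k+1}$ is the unique equilibrium for the tangents at $f^k$.

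Convolve each $t_e$ with an even $C^\infty$ probability density of small support. The resulting functions are convex, have derivatives at least 1, and are nonnegative on $[0,F]$. They coincide with the active affine terms near the tabulated flows. Hence $\Phi(x)=f^{k+1}$ for all feasible $x$ near $f^k$.

(II) For a concave example, put $c=(20,10,10,20,10)$ and $(M_1,\dots,M_5)=(M,2M,2M,M,M)$, and take

$$\tilde t_e(u)=M_e-t_e(c_e-u).$$

These delays are concave and increasing, and they are positive on $[0,17]$ for large $M$. The vectors $c-f^k$ are positive flows of value 17. The tangents at $c-f^k$, evaluated at $c-f^{k+1}$, sum to $3M-\omega_k$ along every route. So these four flows form a cycle with the same property.

(III) In a general $G$, take a subdivision of the Wheatstone network. Join the origin to its first node, and its last node to the destination, by paths. By acyclicity these paths are disjoint and meet the subdivision only at those two nodes. The resulting subnetwork $H$ has exactly three routes.

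Divide each delay from (I), or from (II), equally among the links of the corresponding path. Give the delay $u$ to each link of the two joining paths, and the delay $M'+u$ to each link outside $H$. Extend the four flows by zero outside $H$. For large $M'$, at each of the four steps every route that leaves $H$ is longer in the linearized network than the routes of $H$. So the cycle persists. The tangents are still locally independent of the point of linearization, so $\Phi$ is constant near each flow of the cycle. This proves Theorem 2. □

By Theorems 1 and 2, *a network is series-parallel if and only if all its trajectories converge for every $F$ and all convex delays satisfying* (1). The same is true with concave delays.

## 3. A USER EQUILIBRIUM ON PARALLEL ROUTES

In this section $G$ consists of $n$ parallel links. Here the delays need not all have the same shape.

**Theorem 3.** *Suppose that each $t_i$ is either convex or concave, and that $t_i'>0$ on $[0,F]$. Then every trajectory converges to $f^*$ superlinearly, and quadratically if all $t_i'$ are Lipschitz continuous.*

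**Proof.** Let $V$ be the set of routes with convex delays, and let $W$ be the set of the other routes. For $k\ge1$, comparison with the tangents gives

$$t_i(f_i^k)\ge\omega_{k-1}\quad(i\in V),\qquad t_i(f_i^k)\le\omega_{k-1}\quad(i\in W,\ f_i^k>0).$$

By (4), if $\omega_k\le\omega_{k-1}$, then no flow in $V$ increases. If the inequality is strict, every positive flow in $V$ decreases. Likewise, if $\omega_k\ge\omega_{k-1}$, then no flow in $W$ decreases, and if the inequality is strict, every positive flow in $W$ increases. The total flow is fixed, so $v(f^k)=\sum_{i\in V}f_i^k$ is nonincreasing for $k\ge1$. Let $\bar v$ be its limit.

Let $(x^r)$ be the trajectory starting at a limit point of $(f^k)$. It consists of limit points of $(f^k)$, and $v(x^r)=\bar v$ for all $r$.

If $0<\bar v<F$, the strict statements above force the first two levels of $(x^r)$ to be equal. Then $x^2\le x^1$ on $V$ and $x^2\ge x^1$ on $W$, with unchanged totals. Hence $x^2=x^1=f^*$.

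If $\bar v\in\{0,F\}$, then $(x^r)$ is a trajectory of the subnetwork $W$ or $V$. It converges by Theorem 1. Its limit is a fixed point of the continuous mapping $\Phi$, and so it equals $f^*$.

In either case $f^*$ is a limit point of $(f^k)$, and Lemma 2 applies. This proves Theorem 3. □

We now count the steps. Let $p\ge2$ be an integer, and let

$$t_i(u)=a_i+h_i(u),\qquad h_i(u)=\sum_{q=1}^p c_{iq}u^q\not\equiv0,\qquad c_{iq}\ge0. \tag{9}$$

Denote by $N(n,p,\varepsilon)$ the least $N$ such that $\|f^k-f^*\|_1\le\varepsilon F$ for all $k\ge N$, all $F$, all delays (9) and all trajectories.

**Theorem 4.** *For $n$ parallel routes with delays* (9), *every trajectory satisfies*

$$\|f^{K+1}-f^*\|_1\le 2F\,p^{13n}\,e^{-K/(10p)},\qquad K\ge0. \tag{10}$$

*For $n\ge2$ and $0<\varepsilon\le1$,*

$$\max\Big\{\frac n2-1,\ (p-1)\ln\frac2\varepsilon\Big\}\le N(n,p,\varepsilon)\le130\,np\ln p+10p\ln\frac2\varepsilon+2. \tag{11}$$

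*In particular, $N(n,p,\varepsilon)=\Theta(n+\log(1/\varepsilon))$ for each fixed $p$.*

**Proof.** We introduce a monotone measure of the error and show that it decreases slowly only when some routes receive far too much flow. We then count the steps at which this happens.

The following inequalities for $h=h_i$ and $0<u\le v$ are checked term by term:

$$h(u)\le uh'(u),\qquad \frac{h(v)}{h(u)}\le\Big(\frac vu\Big)^p,\qquad \frac{h'(v)}{h'(u)}\le\Big(\frac vu\Big)^p, \tag{12}$$

$$h(v)-h(u)\ge\frac{h'(v)(v-u)}p,\qquad uh'(u)-h(u)\ge\frac{u\,(h'(u)-h'(0))}2. \tag{13}$$

Those in (13) also hold for $u=0$.

(I) *The error measure.* For $k\ge1$ put

$$z_i^k=h_i^{-1}\big((\omega_{k-1}-a_i)_+\big),\qquad D_k=F-\sum_i z_i^k.$$

By (6) and (7), $z^k\le f^k$ and $z^k\le z^{k+1}\le f^*$. Hence

$$0\le D_{k+1}\le D_k\le F,\qquad \|f^k-f^*\|_1\le2D_k. \tag{14}$$

When a route $i$ and a step $k\in\{1,\dots,K\}$ are fixed, we omit $i$ from $t_i,h_i,a_i$ and write

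$$x=f_i^k,\qquad \Delta=f_i^{k+1}-f_i^k,\qquad z=z_i^{k+1}.$$

If $x>z$, the route loses at least $(x-z)/p$ units of flow. This is clear when $f_i^{k+1}=0$. Otherwise $-h'(x)\Delta=t(x)-\omega_k\ge h(x)-h(z)$, and (13) applies. The numbers $x-z$ sum to $D_{k+1}$ over all routes. So the total loss at step $k$, which equals the total gain, is at least $D_{k+1}/p$.

If $\Delta>0$, then

$$\omega_k-a=h(z)=h(x)+h'(x)\Delta. \tag{15}$$

Call step $k$ *slow* if $D_k-D_{k+1}<D_{k+1}/(4p)$. At every other step,

$$D_{k+1}\le\Big(1+\frac1{4p}\Big)^{-1}D_k\le e^{-1/(5p)}D_k. \tag{16}$$

We say that a route *overshoots* at step $k$ if this step is slow, $\Delta>0$ and $\Delta>2(z-x)$. At a slow step, the routes that do not overshoot gain at most $2(D_k-D_{k+1})<D_{k+1}/(2p)$ in total, because $z-x\le z_i^{k+1}-z_i^k$. Therefore the total gain $U_k$ of the overshooting routes satisfies

$$\frac{D_{k+1}}{2p}<U_k\le\sum_i(f_i^{k+1}-z_i^k)=D_k. \tag{17}$$

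The *share* of an overshoot is $\sigma=\Delta/U_k$. The shares at each slow step sum to 1.

(II) *Two effects of an overshoot.* First let $x>0$, and put $r=\Delta/x$. By (15) and convexity,

$$h'(z)\ge\frac{h(z)-h(x)}{z-x}>2h'(x).$$

Also $h(z)\ge(1+r)h(x)$, by (15) and (12). Applying (12) to both inequalities, we get

$$z\ge x\max\{2,r\}^{1/p}. \tag{18}$$

In particular, $x(\ln2)/p\le z-x<D_{k+1}/(4p)$, so that

$$x<D_{k+1}/2. \tag{19}$$

Next, after any overshoot of route $i$ at step $k$, including one with $x=0$, we have

$$f_i^{l+1}\ge f_i^l/4>0\quad\text{for all } l>k. \tag{20}$$

Indeed, $h'(u)\ge2h'(0)$ for all $u\ge z$. This is trivial if $h'(0)=0$, and otherwise it follows from $h'(z)>2h'(x)$, obtained as above. Now $f_i^{k+1}>0$. Suppose that $l>k$ and $u=f_i^l>0$. Since $u\ge z$, (13) gives $uh'(u)-h(u)\ge uh'(u)/4$. Since $\omega_l\ge\omega_k\ge a$, we have $h(u)+h'(u)(f_i^{l+1}-u)\ge0$. These two inequalities prove (20) by induction. In particular, only the first overshoot of a route can have $x=0$.

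Put $\Lambda=128p$. An overshoot is a *record* if its share exceeds twice the share of every earlier overshoot of the same route. The first overshoot of a route is a record. Any other overshoot is *short* if $r<2^\Lambda$, and *long* otherwise.

(III) *Records and short overshoots.* Fix a route. The shares of its records sum to at most 2.

For each of its overshoots with $x>0$, put $w=2px/D_{k+1}$. By (17) and (19), $\sigma\le rw$ and $w<p$. All later flows on the route are at least $z$, and $D_k$ is nonincreasing. So, by (18), $w$ grows by a factor of at least $\max\{2,r\}^{1/p}$ from one overshoot to the next. We divide the short overshoots into three groups.

- Those with $w\ge1/2$ number at most $1+p\log_2(2p)$.
- Those with $w<1/2$ and $r\le w^{-1/2}$ have $\sigma\le w^{1/2}$. Their shares sum to at most $(1-2^{-1/(2p)})^{-1}\le4p$.
- Those with $w<1/2$ and $r>w^{-1/2}$ have $1<\log_2(1/w)<2\Lambda$. After each of them, $\log_2(1/w)$ falls to at most $1-1/(2p)$ times its value. They number at most $1+2p\ln(2\Lambda)$.

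Thus the records and short overshoots of one route have total share at most

$$4+p\log_2(2p)+4p+2p\ln(256p)\le21\,p\log_2p.$$

Consequently, there are at most $42\,np\log_2p$ slow steps at which records and short overshoots have total share at least $1/2$.

(IV) *Long overshoots.* Let $L$ range over $\Lambda,2\Lambda,4\Lambda,\dots$. We say that a slow step has *scale* $L$ if its long overshoots with $2^L\le r<4^L$ have total share at least $\Lambda/(4L)$. These thresholds sum to $1/2$, so every slow step not counted in (III) has some scale.

Put $\delta_l=\omega_l-\omega_{l-1}\ge0$. We claim that a step $k$ of scale $L$ satisfies $k>L/4$, $\delta_k>0$, and

$$\delta_k\ge2^L\delta_l\quad\text{for } k-L/4<l<k, \tag{21}$$

$$\delta_l\le2^{3pL+1}\delta_k\quad\text{for } l>k. \tag{22}$$

Let $J$ be the set of routes having a long overshoot with $2^L\le r<4^L$ at step $k$, and let $i\in J$. This overshoot is not a record, so the route had an overshoot of share at least $\sigma/2$ at some step $j<k$. By (17), $U_j\ge D_k/(2p)\ge U_k/(2p)$. Hence $f_i^{j+1}\ge\Delta/(4p)$, and (20) gives $r\le p\,4^{k-j}$. It follows that

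$$k-j\ge(L-\log_2p)/2\ge L/4.$$

Further, $t(x)\ge\omega_{k-1}$ and $a\le\omega_j$. By (15) and (12),

$$\delta_k\ge h'(x)\Delta\ge r\,h(x)\ge2^L(\omega_{k-1}-\omega_j). \tag{23}$$

Since $x>0$, this gives $\delta_k>0$. It also gives (21), because $\delta_l\le\omega_{k-1}-\omega_j$ for $j<l<k$.

By (15) and (23), $h_i(z_i^{k+1})\le2\delta_k$ for all $i\in J$. For $l>k$ we have $h_i(z_i^{l+1})=\omega_l-a_i\ge\delta_l$. So (12) yields

$$z_i^{l+1}\ge Qz_i^{k+1},\qquad Q=\Big(\frac{\delta_l}{2\delta_k}\Big)^{1/p}.$$

On the other hand, $z\ge x>4^{-L}\Delta$ on $J$, and therefore

$$\sum_{i\in J}z_i^{k+1}\ge4^{-L}\,\frac{\Lambda}{4L}\,\frac{D_{k+1}}{2p}=\frac{16\,D_{k+1}}{L\,4^L}.$$

Since $\sum_{i\in J}(z_i^{l+1}-z_i^{k+1})\le D_{k+1}$ and $D_{k+1}>0$, we conclude that $Q\le1+L4^L/16\le8^L$. This is (22).

Suppose that a block of $L/4$ consecutive steps contains $m\ge2$ steps of scale $L$. Apply (21) to successive ones, and (22) to the first and the last. We get $2^{L(m-1)}\le2^{3pL+1}$, so $m\le3p+1\le4p$.

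Steps of scale $L$ occur among $1,\dots,K$ only if $L<4K$. In that case $1,\dots,K$ is covered by at most $8K/L$ blocks. Hence the number of steps that have a scale is at most

$$\sum_L\frac{32pK}L=\frac{64pK}\Lambda=\frac K2.$$

Together with (III), this shows that at least $K/2-42\,np\log_2p$ of the steps $1,\dots,K$ are not slow. By (14) and (16),

$$\|f^{K+1}-f^*\|_1\le2F\exp\Big(\frac{42}5\,n\log_2p-\frac K{10p}\Big).$$

Since $42/(5\ln2)<13$, we obtain (10) and the upper bound in (11).

(V) *Lower bounds.* Take $F=1$ and $f^0=(1,0,\dots,0)$.

First let $t_i(u)=a_i+u^p$ with distinct $a_i>0$. An empty route has the constant tangent $a_i$, so it receives flow at step $k$ only if $a_i=\omega_k$. Hence $f^k$ has at most $k+1$ positive components. As all $a_i$ tend to zero, $f^*$ tends to $(1/n,\dots,1/n)$. The supremum of $\|f^k-f^*\|_1$ is therefore at least $2(1-(k+1)/n)$, which gives $N\ge n/2-1$.

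Next let $t_1(u)=cu^p$, and $t_i(u)=u^p$ for $i\ge2$. By (6), $\omega_k\ge0$, whence $f_1^{k+1}\ge(1-1/p)f_1^k$. Also $f_1^*\le c^{-1/p}$. Letting $c\to\infty$, we see that the supremum of $\|f^k-f^*\|_1$ is at least $2(1-1/p)^k\ge2e^{-k/(p-1)}$. This gives $N\ge(p-1)\ln(2/\varepsilon)$ and proves Theorem 4. □

## 4. A SYSTEM OPTIMUM AND A NONLINEAR PROGRAM

A system optimum minimizes $\sum_e f_et_e(f_e)$ over $X$. Let $t_e\in C^2[0,F]$, and put $g_e(u)=t_e(u)+ut_e'(u)$.

**Corollary 1.** *Let $G$ be series-parallel, and let the functions $g_e$ satisfy* (1) *and be all convex or all concave. Then the process* (3), *with $g_e$ in place of $t_e$, converges to the system optimum from every initial flow. For parallel routes with delays* (9), *its error satisfies* (10).

**Proof.** Since $ut_e(u)=\int_0^ug_e(s)\,ds$, the system optimum is the equilibrium for the functions $g_e$. If $t_e$ has the form (9), so does $g_e$, with the same $p$. Apply Theorems 1 and 4. □

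Finally, consider the problem treated in [6, Sec. 3]:

$$\min\sum_{i=1}^n\varphi_i(x_i),\qquad \sum_{i=1}^nb_ix_i=F,\qquad x_i\ge0, \tag{24}$$

where $b_i>0$ and $\varphi_i\in C^2[0,F/b_i]$. Apply (3) to $n$ parallel routes with $t_i(u)=\varphi_i'(u/b_i)/b_i$, and put $x_i^k=f_i^k/b_i$.

**Corollary 2.** *If each $\varphi_i''$ is positive and monotone, then $x^k$ converges to the solution $x^*$ of* (24) *from every feasible point. The convergence is quadratic if the $\varphi_i''$ are also Lipschitz continuous. If instead all $\varphi_i'$ have the form* (9), *then $\sum_ib_i|x_i^{K+1}-x_i^*|$ is at most the right-hand side of* (10).

**Proof.** The substitution $f_i=b_ix_i$ turns (24) into the equilibrium problem for the functions $t_i$. Under the first hypothesis, each $t_i$ is convex or concave and has a positive derivative, so Theorem 3 applies. Under the second, each $t_i$ has the form (9), so Theorem 4 applies. □

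## CONCLUSION

For convex delays, and likewise for concave delays, the fixed point iteration on a series-parallel network needs no good initial flow, no knowledge of the used routes and no line search. No other acyclic network with one origin-destination pair has this property for all such delays. On parallel routes with delays (9) of fixed degree, the worst-case number of steps is of order $n+\log(1/\varepsilon)$. We do not know whether a bound independent of the coefficients holds for all series-parallel networks, or whether the cycles of Theorem 2 can be produced with BPR delays.
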